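\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Est}{\mathsf{Est}}

\title{Hidden-Arm Dueling: The Oracle Cost of Removing $1/\kappa$\\ from Private Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

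\begin{abstract}
Saha and Asi gave an $\eps$-differentially private algorithm for linear dueling bandits with regret $\tO\big(\frac{d^6}{\kappa\eps}+\frac{d\sqrt T}{\kappa}\big)$. The factor $1/\kappa$ is exponential in the norm $B$ of the reward vector. We ask how much of it can be removed by a learner that accesses its decision space through a linear optimization oracle. We show that taking its $R$-th root costs a number of oracle calls that is quasi-polynomial in $R$.
More precisely, every $\eps$-DP learner that makes at most $\exp(c\log^2R)$ calls has regret $\Omega(\min\{T,e^{B/R}/\eps\})$ on some decision space with at most $2d$ arms. Conversely, $\tO(d)\exp(O(\log^3 2R))$ calls suffice for $\eps$-DP regret $\tO(d^{3/2}\sqrt T+\poly(d,B)e^{B/R}/\eps)$.
With $\poly(d,B,\log T)$ calls, $1/\kappa$ can therefore be removed from the $\sqrt T$ term, but the privacy term remains $\exp(B^{1-o(1)})/\eps$. Even without privacy, no learner with $\poly(d,B,T)$ calls has regret $\poly(d,B)\sqrt T$, although such learners exist for numerical rewards.
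\end{abstract}

\section{Introduction}

People often find it easier to choose between two items than to score either one. Dueling bandits \cite{Yue12} model a system that learns from such choices. When there are too many items to list, one usually assumes that rewards are linear in $d$ features and that choices follow a logistic model \cite{Saha21}. Saha and Asi \cite{SA24} introduced differential privacy into this problem, with the aim of algorithms that are both efficient and nearly optimal. For general decision spaces they state the regret bound
\[
\tO\Big(\frac{d^6}{\kappa\eps}+\frac{d\sqrt T}{\kappa}\Big),
\]
where $\kappa$ is the smallest relevant slope of the logistic function. Their theorem takes the reward vector in the unit ball. For a reward vector of norm $B$, their definition gives $1/\kappa=e^{\Theta(B)}$, so the factor is largest when users have clear preferences.

Much non-private work aims to remove this factor. It has been moved to lower-order terms in logistic bandits \cite{Faury20} and dueling bandits \cite{Di25}; see \cite{BAC26} for a recent account. Exponential dependence on the reward scale has also been avoided in learning from human feedback \cite{Chen25}. For noiseless comparisons, the inference dimension of \cite{KLMZ17} gives polynomial query bounds for linear optimization over any set system \cite{CA25}, without a general bound on running time. For numerical rewards, private algorithms based on core sets appear in \cite{Hanna22}, and recent minimax results are discussed in \cite{Luu26}.

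These results leave a computational question open. The algorithm of \cite{SA24} starts from a $1/T$-net of the decision space, whose size can be exponential in $d$. The standard alternative is a \emph{linear optimization oracle}, which returns a best arm for any proposed reward vector. With numerical rewards, this oracle suffices for $\poly(d,B)\sqrt T$ regret, up to logarithms, in polynomial time \cite{DHK08,AG13}. With preferences, efficient randomized exploration \cite{WS24} retains a factor polynomial in $1/\kappa$. We show that this difference between the two kinds of feedback cannot be eliminated. We know of no earlier superpolynomial oracle lower bound for linear dueling bandits, and of no earlier subexponential oracle algorithm with $\poly(d,B)\sqrt T$ regret on every decision space.

\paragraph{Informal Problem Setting.} In each round the learner shows two arms to a new user and observes a noisy preference. It discovers arms by calling the oracle. The sequence of pairs it shows must keep each answer private.

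\paragraph{Objective.} For $1\le R\le B$, we want the number of oracle calls needed to replace $e^{\Theta(B)}$ by $e^{B/R}$ in the regret. The case $R=B$ removes the exponential altogether.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:warm} we construct a decision space with $2d$ arms whose best arm is hidden. The order of the other arms says nothing about it, and any fixed oracle query finds it with quasi-polynomially small probability.

\item In Section~\ref{sec:lb} we deduce that a learner with $\exp(c\log^2R)$ calls has regret $\Omega(\min\{T,e^{B/R}/\eps\})$ (Theorem~\ref{thm:lb}). The bound needs no complexity assumption. It rules out polynomial regret with polynomially many calls, with or without privacy.

\item In Section~\ref{sec:gen} we show that quasi-polynomially many calls suffice on every compact decision space (Theorem~\ref{thm:ub}). The algorithm uses the noise of the binary tree mechanism to choose its oracle queries. The logarithm of the optimal number of calls thus lies between orders $\log^2R$ and $\log^3R$, apart from a factor $\tO(d)$ in that number. We do not close this remaining gap.
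\end{itemize}

\subsection{Problem Setting and Notation}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. Throughout, $B\ge1$, $0<\eps\le1$ and $L=\log_2(2BT)$. The notation $\tO$ hides powers of $L$.

\paragraph{Problem Setting.} The decision space $\cD$ is a compact subset of the unit ball of $\R^d$. Arm $x$ has reward $r(x)=w^{*\top}x$, where $w^*$ is unknown and $\|w^*\|\le B$. In round $t$ the learner plays $(a_t,b_t)\in\cD^2$ and observes a fresh bit $o_t\sim\mathrm{Ber}(\sigma(r(a_t)-r(b_t)))$, where $\sigma(y)=1/(1+e^{-y})$.

\paragraph{Oracle Access.} The learner knows $d,B,T,\eps$. It accesses $\cD$ only through an oracle that, given $v\in\R^d$, returns some $\cO(v)\in\arg\max_{x\in\cD}v^\top x$. It may play any arm that the oracle has returned; no other point is known to belong to $\cD$. Bounds on the number of calls refer to the total over all $T$ rounds and hold on every run. Our lower bound places no limit on other computation.

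\begin{defn}[Private dueling bandit \cite{SA24}]\label{def:dp}
A learner is $\eps$-DP if, for all bit strings $o,o'\in\{0,1\}^T$ that differ in one position and all events $S$,
\[
\P\big((a_t,b_t)_{t\le T}\in S\mid o\big)\le e^\eps\,\P\big((a_t,b_t)_{t\le T}\in S\mid o'\big).
\]
\end{defn}
The oracle queries are internal to the learner and need not be private.

\paragraph{Performance Measure.} Let $x^*$ maximize $r$ over $\cD$, and put $\gap(x)=r(x^*)-r(x)$. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\big(\gap(a_t)+\gap(b_t)\big).
\]

\section{Preliminaries: Some Useful Concepts}\label{sec:prelim}

\paragraph{Haar Coefficients.} Let $n=2^h$ and halve $[n]$ recursively. Call each resulting interval $I$ with at least two points a \emph{node}, and write $I^-,I^+$ for its left and right halves. Every $j\in[n]$ lies in $h$ nodes. For $u\in\R^n$, let $\bar u_I$ be the average of $u$ on $I$, and define
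\[
H_I(u)=\tfrac12(\bar u_{I^+}-\bar u_{I^-}),\qquad
\|u\|_{\rm tree}^2=\bar u_{[n]}^2+\sum_IH_I(u)^2 .
\]
Since $\bar u_{I^\pm}=\bar u_I\pm H_I(u)$, we have
\begin{equation}\label{eq:haar}
u_j=\bar u_{[n]}+\sum_{I\ni j}\pm H_I(u),
\end{equation}
with signs that depend only on $I$ and $j$. Adding independent noise to these coefficients is the wavelet form \cite{XWG11} of the binary tree mechanism \cite{DNPR10,CSS11}.

We need the following dyadic form of a classical exponential integrability principle \cite{JN61}. Its short proof is included in Appendix~\ref{app:prelim}.

\begin{lem}\label{lem:cos}
If $\|u\|_\infty\le1$ and $j$ is uniform on $[n]$, then $\E\exp\big(\frac12\sum_{I\ni j}H_I(u)^2\big)\le2$.
\end{lem}

\paragraph{Private Estimation of a Reward Difference.} As in \cite{Hanna22,SA24}, we repeat an action and add Laplace noise \cite{DMNS06} to the total feedback. Fix $\eta\in(0,1/2]$. For a scale $s>0$, put
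\[
\tau_s=\tfrac14\eta se^{-4s},\qquad m(s)=\big\lceil10L\big(\tau_s^{-2}+(\eps\tau_s)^{-1}\big)\big\rceil .
\]
The routine $\Est(x,y,s)$ plays $(x,y)$ for $m(s)$ rounds, adds $\mathrm{Lap}(1/\eps)$ to the number of wins of $x$, and divides by $m(s)$. It projects the result onto $[\sigma(-4s),\sigma(4s)]$ and returns its image $\hat r$ under $\sigma^{-1}$.

\begin{lem}\label{lem:est}
Let $\Delta=r(x)-r(y)$. With probability at least $1-e^{-3L}$ the estimate is \emph{accurate}, meaning that:
\begin{enumerate}[label=\textup{(E\arabic*)},nosep]
\item if $|\hat r|\le3s/2$, then $|\Delta|\le2s$;
\item if $|\hat r|>3s/2$, then $|\Delta|\ge s$ and $\Delta$ has the sign of $\hat r$;
\item if $|\Delta|\le4s$, then $|\hat r-\Delta|\le\eta s$.
\end{enumerate}
\end{lem}

\section{Warm Up: A Finite Decision Space with a Hidden Arm}\label{sec:warm}

When two rewards differ by $\mu$, the worse arm wins with probability at most $e^{-\mu}$. Duels between well-separated arms therefore reveal their order and little else. An increasing sequence of rewards can contain one large jump, and the order does not show where it is. We place such a jump in each of $k$ blocks. We then add an arm that the oracle returns only if the query is strongly correlated with these jumps.

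\paragraph{(1) A Linear Test for Jumps.} Fix integers $k\ge1$ and $h\ge300$, and let $n=2^h$. (We do not optimize constants.) Write $u\in\R^{kn}$ as $k$ blocks $u_1,\dots,u_k\in\R^n$. For $\theta\in[n]^k$, define $f_\theta,\chi_\theta\in\R^{kn}$ by
\[
f_\theta^\top u=\frac1{kh}\sum_{i=1}^k\sum_{I\ni\theta_i}H_I(u_i),
\qquad(\chi_\theta)_{i,j}=\mathrm{sign}(j-\theta_i),
\]
where $\mathrm{sign}(0)=0$. Let $\Theta=\{\theta\in[n]^k:f_\theta^\top\chi_\theta\ge3/8\}$.

\paragraph{(2) The Arms.} We work in $\R\times\R^{kn}$, of dimension $d_0=kn+1$. The set $\cD_0$ of \emph{visible} arms consists of the origin and the points
\[
4^{-(2i-1)}(-1,e_{i,j}),\qquad4^{-2i}(-1,-e_{i,j})\qquad(i\in[k],\ j\in[n]),
\]
where $e_{i,j}$ are the standard basis vectors. The \emph{hidden} arm is
\[
x_\theta=16^{-k}(-1,10f_\theta).
\]
The decision space $\cD_\theta=\cD_0\cup\{x_\theta\}$ has $2d_0$ arms. Its oracle breaks ties by a fixed order in which the hidden arm comes last.

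\paragraph{(3) The Rewards.} Put
\[
w_\theta=\beta(1,u^\theta),\qquad u^\theta_{i,j}=\frac{\mathrm{sign}(j-\theta_i)}3+\frac j{6n},\qquad
\beta=\frac B{\sqrt{kn}},\qquad\mu_0=\frac{\beta\,16^{-k}}{6n}.
\]

\noindent\textbf{Key Properties.} The following two lemmas are proved in Appendix~\ref{app:warm}.

\begin{lem}[The order reveals nothing]\label{lem:order}
For every $\theta\in\Theta$, the set $\cD_\theta$ lies in the unit ball and $\|w_\theta\|\le B$. Under $w_\theta$, the hidden arm is best, the rewards of distinct arms differ by at least $\mu_0$, and the order of the visible arms does not depend on $\theta$.
\end{lem}

\begin{lem}[A query rarely finds the hidden arm]\label{lem:hide}
The set $\Theta$ is nonempty. For any fixed query and $\theta$ uniform on $\Theta$, the oracle of $\cD_\theta$ returns $x_\theta$ with probability at most $5e^{-kh/400}$.
\end{lem}

The ratio $B/\mu_0$ is $2^{O(k+h)}$, whereas the probability of finding the hidden arm is $2^{-\Omega(kh)}$. Taking $k=h$ gives the quasi-polynomial bound.

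\section{Lower Bound}\label{sec:lb}

\begin{thm}[Lower Bound]\label{thm:lb}
There are universal constants $c,R_0>0$ with the following property. Let $R\ge R_0$, $B\ge R$, $d\ge R$ and $T\ge1$. For every $\eps$-DP learner that makes at most $\exp(c\log^2R)$ oracle calls, there is an instance in $\R^d$ with at most $2d$ arms on which
\[
\Reg_T\ge\frac{B}{8R}\min\Big\{T,\frac{e^{B/R}}\eps\Big\}.
\]
For learners with no privacy guarantee, the same bound holds with $\eps=1$.
\end{thm}

\begin{proof}
We first prove a bound for general $k$ and $h$. Suppose that the learner makes at most $Q\le\frac1{20}e^{kh/400}$ calls. Draw $\theta$ uniformly from $\Theta$, and use the instance $(\cD_\theta,w_\theta)$. Let
\[
T_0=\min\{T,\lceil e^{\mu_0}/(8\eps)\rceil\},
\]
and let $F$ be the event that the hidden arm is played in the first $T_0$ rounds.

\emph{A reference run.} Generate the feedback as $o_t=\mathbf 1\{r(a_t)-r(b_t)+\nu_t>0\}$, with independent standard logistic variables $\nu_t$. In the \emph{reference run}, user $t$ instead always prefers the better of two distinct arms, and answers $\mathbf 1\{\nu_t>0\}$ when the arms coincide. Write $\P_0$ for probabilities in this run.

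Consider also the reference run on $\cD_0$, with the hidden arm deleted. By Lemma~\ref{lem:order}, its queries are independent of $\theta$. With shared randomness, the two reference runs agree until one of these queries makes the oracle of $\cD_\theta$ return $x_\theta$. Lemma~\ref{lem:hide} and a union bound give
\[
\P_0(F)\le5Qe^{-kh/400}\le1/4 .
\]

\emph{Comparison with the true run.} If $|\nu_t|<\mu_0$, user $t$ gives the same answer to every pair in the true and reference runs. Let $X$ count the users $t<T_0$ with $|\nu_t|\ge\mu_0$. Then $X$ is binomial, and
\[
\E X\le2(T_0-1)e^{-\mu_0}\le\frac1{4\eps}.
\]
For a non-private learner, where we set $\eps=1$, this gives $\P(F)\le\P_0(F)+\P(X\ge1)\le1/2$.

For an $\eps$-DP learner, fix $\theta$, the variables $\nu_t$, and a sequence $z$ of $T_0$ duels. The probability of playing $z$ in either run equals the probability of playing $z$ on a fixed bit string, namely the answers that the users of that run give to $z$ (this observation appears in \cite{AB23}). Only the first $T_0-1$ bits matter, and the two strings differ in at most $X$ of them. Applying Definition~\ref{def:dp} at most $X$ times and summing over $z\in F$ gives
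\[
\P(F\mid\theta,\nu)\le e^{\eps X}\,\P_0(F\mid\theta,\nu).
\]
The reference run depends on $\nu$ only through its signs, while $X$ depends only on its absolute values. These are independent, so
\[
\P(F)\le\P_0(F)\,\E e^{\eps X}\le\tfrac14\exp\big((e^\eps-1)\E X\big)\le\tfrac14e^{1/2}<\tfrac12 .
\]

Outside $F$, each of the first $T_0$ rounds costs at least $2\mu_0$. In both cases, some $\theta$ therefore has
\begin{equation}\label{eq:general}
\Reg_T\ge\mu_0T_0\ge\frac{\mu_0}8\min\{T,e^{\mu_0}/\eps\}.
\end{equation}

\emph{Choice of parameters.} Take $k=h=\lfloor\frac16\log_2R\rfloor$, which is at least $300$ if $R_0$ is large. Then $d_0\le R\le d$, and we pad all vectors with zeros. Moreover,
\[
B/\mu_0=6\sqrt h\,2^{11h/2}\le2^{6h}\le R.
\]
Finally, $\exp(c\log^2R)\le\frac1{20}e^{h^2/400}$ for a small universal $c$. The theorem follows from \eqref{eq:general}.
\end{proof}

\begin{cor}[Polynomial regret needs superpolynomially many calls]\label{cor:poly}
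For no constant $\alpha>0$ is there a learner, private or not, that makes $\poly(d,B,T)$ oracle calls and has regret $\poly(d,B)\,T^{1-\alpha}$ on all instances.
\end{cor}

\begin{proof}
Take $d=R=\lceil\sqrt B\rceil$ and $T=\lceil B^C\rceil$, with $C$ large enough that the claimed regret is $o(T)$ as $B\to\infty$. For large $B$, the number of calls is $B^{O(1)}\le\exp(c\log^2R)$, and $T\le e^{B/R}$. Theorem~\ref{thm:lb} gives regret at least $T/8$.
\end{proof}

\begin{cor}[The privacy term remains nearly exponential]\label{cor:priv}
Suppose that, for all $d,B,T,\eps$, an $\eps$-DP learner makes $\poly(d,B,\log T)$ calls and has regret at most
\[
\poly(d,\log T)\Big(e^{O(B)}\sqrt T+\frac{g(B)}\eps\Big).
\]
Then $\log g(B)\ge B\exp(-O(\sqrt{\log B}))$ as $B\to\infty$.
\end{cor}

\begin{proof}
Take $d=R=\lceil\exp(C\sqrt{\log B})\rceil$, $\eps=e^{-B^2}$ and $T=\lceil e^{B/R}/\eps\rceil$. For large $B$ we have $d\le B$ and $\log T\le2B^2$. The number of calls is thus at most a power of $B$ that does not depend on $C$. For large $C$ it is at most $\exp(c\log^2R)$. Since $e^{O(B)}\sqrt T\le1/\eps$ for large $B$, Theorem~\ref{thm:lb} gives $B^{O(1)}(1+g(B))\ge e^{B/R}$.
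\end{proof}

\begin{rem}[Source of the difficulty]
Given the list $\cD_\theta$, a private knockout tournament has regret $\tO(Bd/\eps)$ on the instances of Theorem~\ref{thm:lb}. Given numerical rewards, a learner can estimate $w_\theta$ from the visible arms and find $x_\theta$ with one further call. The lower bound needs both oracle access and preference feedback.
\end{rem}

\begin{rem}[Very clear preferences]
Fix $h=300$ and let $k$ grow. Then \eqref{eq:general} applies to learners with $2^{\Omega(d)}$ calls, with $\mu_0=B2^{-O(d)}$. As the preferences become noiseless, exponentially many calls become necessary.
\end{rem}

\section{General Action Space}\label{sec:gen}

We now show that no decision space requires more than quasi-polynomially many calls. Fix $R\in[1,B]$ and set
\[
\mu=\frac B{8R},\quad h=\lceil\log_2(96R)\rceil,\quad n=2^h,\quad D=10dL,
\]
\[
\eta=(128dD)^{-1/2},\quad\lambda=(128dB^2)^{-1},\quad J=\big\lceil3Le^{7(h+3)^3}\big\rceil .
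\]

\subsection{Algorithm: Ladder-DPDB}

The algorithm holds an incumbent arm $c$ and a target accuracy $\xi$. An \emph{attempt} either improves the reward of $c$ by at least $\xi$ or concludes that $\gap(c)<3\xi$. In the second case, $\xi$ is halved.

\paragraph{(1) Records and Rungs.} An attempt collects two kinds of information, starting from none. A \emph{record} $(z,\hat r,s)$ consists of a difference $z$ of two arms with close rewards and an estimate $\hat r$ of $w^{*\top}z$ at scale $s$. The records define
\[
\ell(v)=\lambda\|v\|^2+\sum_{(z,\hat r,s)}\frac{(v^\top z-\hat r)^2}{s^2},\qquad
V=\lambda I+\sum_{(z,\hat r,s)}\frac{zz^\top}{s^2}.
\]
The \emph{rungs} $y_1,\dots,y_N$ are well-separated arms far below $c$, listed from best to worst. We learn their order but do not estimate their rewards. A similar division into representatives and a learned subspace is used for noiseless comparisons with integer weights in \cite{CA25}.

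\paragraph{(2) Witnesses.} Call $v\in\R^d$ a \emph{witness} if
\begin{equation}\label{eq:witness}
\ell(v)\le\tfrac14,\qquad v^\top(c-y_j)\ge\tfrac\mu2\ \text{ for all }j\in[N],\qquad v^\top(\cO(v)-c)\ge3\xi .
\end{equation}
One oracle call checks these conditions. We will show that dueling the arm $\cO(v)$ of a witness always makes progress. The main task is to find a witness.

\paragraph{(3) Searching with Tree Noise.} Choose a sequence of integers $0\le i_1\le\dots\le i_N\le h^2$ uniformly among all such sequences. Regard $g_j=\mu(1+1/h)^{i_j}$ as a guess for $r(c)-r(y_j)$. Define the relative residual $\rho(v)\in\R^n$ by
\[
\rho(v)_j=\frac{v^\top(c-y_j)}{g_j}-1\quad(j\le N),\qquad\rho(v)_j=0\quad(j>N).
\]
Then draw $v$ from the Gaussian distribution with density proportional to $e^{-\Phi(v)/2}$, where
\begin{equation}\label{eq:phi}
\Phi(v)=64d\,\ell(v)+6(h+3)^2\|\rho(v)\|_{\rm tree}^2 .
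\end{equation}
We call this two-step procedure the \emph{sampler}.

The second term of \eqref{eq:phi} describes tree noise restricted to the reward profiles that some $v$ can realize. This noise is small at every rung. It also masks a residual of small total variation, so a sample centered on a good guess has a reasonable chance of behaving like one centered on $w^*$. Using privacy to show that a wrong input can produce a useful output is an idea from \cite{BNS13}. Gaussian perturbation as a means of exploration is familiar from Thompson sampling \cite{AG13}.

\begin{algorithm}[H]
\caption{Ladder-DPDB}\label{alg}
\begin{algorithmic}[1]
\STATE Set $c\gets\cO(e_1)$ and $\xi\gets\mu$. Begin an attempt.
\LOOP
\STATE \emph{Search:} draw $J$ independent vectors from the sampler and test each against \eqref{eq:witness}.
\IF{there is no witness}
\STATE If $\xi\le\sqrt{d^3/T}$, play $(c,c)$ to the end. Otherwise halve $\xi$ and begin a new attempt.
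\ELSE
\STATE Take one witness $v$ and let $x=\cO(v)$.
\STATE For $s=\mu,\mu/2,\dots,\xi$, compute $\hat r\gets\Est(x,c,s)$, stopping once $|\hat r|>3s/2$ or $s=\xi$.\label{ln:scan}
\IF{$\hat r>3s/2$}
\STATE Set $c\gets x$ and begin a new attempt.
\ELSIF{$s<\mu$ or $\hat r\ge-3s/2$}
\STATE Add the record $(x-c,\hat r,s)$.\label{ln:top}
\ELSE
\STATE Compute $\hat r_j\gets\Est(x,y_j,\mu/6)$ for every rung $y_j$.
\STATE If some $|\hat r_j|\le\mu/4$, add the record $(x-y_j,\hat r_j,\mu/6)$ for one such $j$.\label{ln:low}
\STATE Otherwise insert $x$ as a rung in position $1+|\{j:\hat r_j<0\}|$.
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{(4) Stopping Rules.} The algorithm stops after round $T$, even in the middle of an estimate. It also has a safety stop. If an attempt would exceed $D$ records or $n$ rungs, or if the number of attempts would exceed $16R+1+6L$, it plays $(c,c)$ to the end.

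\subsection{Regret Analysis: Ladder-DPDB}

\begin{thm}[Guarantees of Algorithm~\ref{alg}]\label{thm:ub}
For every $R\in[1,B]$, Algorithm~\ref{alg} is $\eps$-DP and makes at most $dL^3\exp(O(\log^32R))$ oracle calls. On every instance,
\[
\Reg_T=\tO\bigg(d^{3/2}\sqrt T+\Big(d^3+\frac{d^2}\eps\Big)R^3B\,e^{B/R}\bigg).
\]
\end{thm}

The proof uses two lemmas, both proved in Appendix~\ref{app:gen}.

\begin{lem}[Witnesses make progress]\label{lem:progress}
As long as all estimates are accurate, the following hold in every attempt, without any help from the safety stop.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item There are at most $D$ records, and $\ell(w^*)\le1/(64d)$.
\item There are at most $n$ rungs, and the numbers $r(c)-r(y_j)$ are increasing in $j$ and lie in $[\mu,2B]$.
\item Replacing the incumbent increases its reward by at least $\xi$.
\item Whenever line~\ref{ln:scan} reaches a scale $s<\mu$, we have $|r(x)-r(c)|\le4s$.
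\end{enumerate}
\end{lem}

\begin{lem}[The sampler finds witnesses]\label{lem:sampler}
If \textup{(i)} and \textup{(ii)} hold and $\gap(c)\ge3\xi$, then one draw from the sampler is a witness with probability at least $e^{-7(h+3)^3}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
\emph{Privacy and calls.} Each answer enters at most one count. The rounds contributing to that count are determined by earlier noisy counts and internal randomness. The count has sensitivity one and receives $\mathrm{Lap}(1/\eps)$ noise, and the answer is never used again. Hence the algorithm is $\eps$-DP.

Each search adds a record, adds a rung or ends the attempt. The safety stop therefore limits the number of calls to
\[
1+(16R+1+6L)(D+n+1)J\le dL^3\exp(O(\log^32R)).
\]

\emph{The good event.} There are at most $T$ completed estimates. Every successful search is followed by a duel, and $\xi$ is halved at most $L$ times, so there are at most $T+L+2$ searches. A search that satisfies the hypotheses of Lemma~\ref{lem:sampler} fails with conditional probability at most $e^{-3L}$. By Lemma~\ref{lem:est} and a union bound, all estimates are accurate and all such searches succeed, except with probability
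\[
(2T+L+2)e^{-3L}\le(BT)^{-2}.
\]
A round costs at most $4B$, so the exceptional event contributes at most $4$ to the regret. We now assume that it does not occur.

An unsuccessful search then implies $\gap(c)<3\xi$. By (iii), there are at most $2B/\mu+1=16R+1$ attempts with $\xi=\mu$. For each smaller value of $\xi$ we have $\gap(c)<6\xi$, and hence at most six attempts. Together with (i) and (ii), this shows that the safety stop is never used.

\emph{Estimates at scales $s\ge1/48$.} Our parameters give
\[
m(s)=\tO\Big(e^{8s}\Big(\frac{d^2}{s^2}+\frac d{\eps s}\Big)\Big).
\]
Since $s\le\mu$, each such estimate costs regret $\tO(Be^{B/R}(d^2+d/\eps))$. The algorithm processes $\tO(dR^2)$ witnesses, and each leads to at most $n+L+1=\tO(R)$ estimates. These contribute
\[
\tO\big((d^3+d^2/\eps)R^3Be^{B/R}\big).
\]

\emph{Estimates at scales $s<1/48$.} Since $\mu/6\ge1/48$, these occur only in line~\ref{ln:scan}, with $\frac12\sqrt{d^3/T}<\xi\le s<\mu$. By (iv), each round costs at most $2\gap(c)+4s\le16s$. One estimate thus costs
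\[
16s\,m(s)=\tO(d^2/s+d/\eps)=\tO(\sqrt{dT}+d/\eps).
\]
A witness that leads to such an estimate produces a record or a new incumbent. There are at most $6L(D+1)$ such witnesses, each with at most $L$ such estimates. Their total cost is $\tO(d^{3/2}\sqrt T+d^2/\eps)$.

\emph{Commitment.} If the algorithm commits, then $\gap(c)<3\sqrt{d^3/T}$. The remaining rounds cost at most $6d^{3/2}\sqrt T$.
\end{proof}

\begin{rem}[On the optimality of Theorem~\ref{thm:ub}]
Taking $R=B$ gives regret $\tO(d^{3/2}\sqrt T+d^3B^4/\eps)$ with quasi-polynomially many calls. Thus the obstacle in Corollary~\ref{cor:poly} is purely computational. Taking $R=\exp(\log^{1/3}B)$ uses $\poly(d,B,\log T)$ calls. The best function $g$ in Corollary~\ref{cor:priv} therefore satisfies
\[
B\exp\big(-O(\log^{1/2}B)\big)\le\log g(B)\le B\exp\big(-\Omega(\log^{1/3}B)\big).
\]
\end{rem}

\begin{rem}[Unit-norm rewards]
Each draw needs only $\poly(d,R,L)$ arithmetic operations. For $B=R=1$, the setting of \cite{SA24}, the algorithm runs in polynomial time with $\tO(d)$ oracle calls. Its regret is $\tO(d^{3/2}\sqrt T+d^2/\eps)$, because $\min\{T,d^3\}\le d^{3/2}\sqrt T$. Compared with the bound of \cite{SA24}, the privacy term is smaller by a factor $d^4$ and the leading term is larger by a factor $\sqrt d$.
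\end{rem}

\section{Conclusion}

The factor $1/\kappa$ in private linear dueling bandits can be replaced by a polynomial in $d$ and $B$, but no learner can do so with polynomially many calls to a linear optimization oracle. Quasi-polynomially many calls are necessary and sufficient. Both bounds come from the Haar coefficients of monotone sequences, which control how much can remain hidden once the order of the known arms has been learned.

\paragraph{Future Directions.} It remains to close the gap between $\log^2R$ and $\log^3R$, and to obtain the leading term $d\sqrt T$ with the same number of calls. Our hard decision spaces are nonconvex and are given by an oracle. It would be interesting to know whether explicit combinatorial families show the same difficulty.

\appendix
\section*{\centering Supplementary: Proofs of the Lemmas}

\section{Appendix for Section~\ref{sec:prelim}}\label{app:prelim}

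\begin{proof}[Proof of Lemma~\ref{lem:cos}]
Let $[n]=I_0\supset\dots\supset I_h=\{j\}$ be the path to $j$. Put $M_q=\bar u_{I_q}$ and $\alpha_q=H_{I_q}(u)$; all these numbers lie in $[-1,1]$. Given $I_q$, the value $M_{q+1}$ is $M_q\pm\alpha_q$ with equal probabilities. Hence
\[
\E[\cos M_{q+1}\mid I_q]=\cos M_q\cos\alpha_q ,
\]
so $\cos M_q/\prod_{p<q}\cos\alpha_p$ is a martingale with mean $\cos M_0\le1$. Since $\cos M_h\ge\cos1>1/2$, we obtain $\E\prod_{q<h}(1/\cos\alpha_q)\le2$. Finally, $1/\cos\alpha\ge e^{\alpha^2/2}$ on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By Hoeffding's inequality and the Laplace tail, the noisy frequency is within $\tau_s$ of $\sigma(\Delta)$, except with probability
\[
2e^{-m(s)\tau_s^2/2}+e^{-\eps m(s)\tau_s/2}\le3e^{-5L}\le e^{-3L}.
\]
Projection onto an interval is $1$-Lipschitz, and $\sigma'\ge e^{-4s}/4$ on $[-4s,4s]$. Thus $\hat r$ is within $\eta s\le s/2$ of the projection of $\Delta$ onto $[-4s,4s]$. This implies (E1)--(E3).
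\end{proof}

\section{Appendix for Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The coefficient vector of each functional $H_I$ has $\ell_1$ norm one. Hence $\|f_\theta\|\le1$ and $\|x_\theta\|\le11/16$. The visible arms have norm at most $\sqrt2/4$. Since $\|u^\theta\|_\infty\le1/2$, we have $\|w_\theta\|^2\le\beta^2(1+kn/4)\le B^2$.

For $q\in[2k]$, consider the group of visible arms with prefactor $4^{-q}$. Their rewards have the form $-\beta4^{-q}(1\mp u^\theta_{i,j})$, so they lie in
\[
\big[-\tfrac32\beta4^{-q},\,-\tfrac12\beta4^{-q}\big].
\]
These intervals are separated from each other, and from zero, by at least $\beta16^{-k}/2\ge\mu_0$. For every $\theta$, the sequence $u^\theta_{i,j}$ increases in $j$ by at least $1/(6n)$ per step. The order within each group is therefore fixed, and its rewards are at least $\mu_0$ apart.

An increasing sequence has nonnegative coefficients $H_I$. For $\theta\in\Theta$ this gives $f_\theta^\top u^\theta\ge\frac13f_\theta^\top\chi_\theta\ge\frac18$. Thus $r(x_\theta)\ge\beta16^{-k}/4\ge\mu_0$, while the best visible arm has reward zero.
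\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
First let $\theta$ be uniform on $[n]^k$. Suppose that $\theta_i$ is the $p$-th point of the left half of a node $I$ of size $2m$. Then block $i$ of $\chi_\theta$ has coefficient $H_I=(2p-1)/(2m)$. This lies in $[0,1]$ and averages $1/2$ over $p\in[m]$. The right half is symmetric. Hence $f_\theta^\top\chi_\theta$ lies in $[0,1]$ and has mean $1/2$, which gives
\[
\P(\theta\in\Theta)\ge\frac{1/2-3/8}{1-3/8}=\frac15 .
\]

Fix a query $v=(v_0,u)$ and put $U=\|u\|_\infty$. If $f_\theta^\top u\le U/10$, then $v^\top x_\theta\le16^{-k}(U-v_0)$. When $U\le v_0$, the origin is at least as good as $x_\theta$. When $U>v_0$, some visible arm has value $4^{-q}(U-v_0)$ with $q\le2k$, and it is at least as good as $x_\theta$.

The oracle can therefore return $x_\theta$ only if $f_\theta^\top u>U/10$. This requires $U>0$, and by the Cauchy--Schwarz inequality it implies
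\[
\sum_{i=1}^k\sum_{I\ni\theta_i}H_I(u_i/U)^2\ge\frac{kh}{100}.
\]
The coordinates of $\theta$ are independent. By Lemma~\ref{lem:cos} and Markov's inequality, this event has probability at most $2^ke^{-kh/200}$, which is at most $e^{-kh/400}$ for $h\ge300$. Conditioning on $\theta\in\Theta$ multiplies the bound by at most five.
\end{proof}

\section{Appendix for Section~\ref{sec:gen}}\label{app:gen}

The function $\sqrt\ell$ is the Euclidean norm of an affine map whose linear part has Gram matrix $V$. Consequently,
\begin{equation}\label{eq:tri}
\|v-v'\|_V\le\sqrt{\ell(v)}+\sqrt{\ell(v')},\qquad
\sqrt{\ell(v+\zeta)}\le\sqrt{\ell(v)}+\|\zeta\|_V .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Part (iii) follows from (E2), since $s\ge\xi$. Part (iv) follows from (E1) at the preceding scale $2s$.

For (ii), an arm becomes a rung only after $\Est(x,c,\mu)<-3\mu/2$. By (E2), $r(c)-r(x)\ge\mu$. Again by (E2), its reward differs from that of every existing rung by at least $\mu/6$, and it is inserted in the correct position. Reward differences are at most $2B$, so there are at most $12B/\mu=96R\le n$ rungs.

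For (i), every record satisfies $|w^{*\top}z|\le4s$, by (iv) or (E1). Its error is therefore at most $\eta s$, by (E3). While there are at most $D$ records,
\[
\ell(w^*)\le\lambda B^2+D\eta^2=\frac1{64d}.
\]
Suppose that this holds when a witness $v$ produces a new record $(z,\hat r,s)$. We claim that $(v-w^*)^\top z\ge s$. There are three cases.
\begin{itemize}[nosep]
\item In line~\ref{ln:top} with $\hat r<-3s/2$, we have $w^{*\top}z\le-s$ and $v^\top z\ge0$.
\item In line~\ref{ln:top} with $|\hat r|\le3s/2$, we have $s=\xi$, $w^{*\top}z\le2s$ and $v^\top z\ge3s$.
\item In line~\ref{ln:low}, we have $w^{*\top}z\le2s$ and $v^\top z=v^\top(x-c)+v^\top(c-y_j)\ge\mu/2=3s$.
\end{itemize}
By \eqref{eq:tri}, $\|v-w^*\|_V\le1$. Hence $\|z\|_{V^{-1}}\ge s$, and the new record at least doubles $\det V$.

We finish with the usual determinant argument \cite{DHK08}. Let $p$ be the number of records after this addition. An estimate at scale $s$ takes at least $\max\{1,1/s\}$ rounds, so $p\le T$ and every record has $s\ge1/T$. Since $\|z\|\le2$,
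\[
2^p\le\frac{\det V}{\lambda^d}\le\Big(\frac{\operatorname{tr}V}{d\lambda}\Big)^d\le(1+512B^2T^3)^d\le2^{10dL}.
\]
Thus $p\le D$, and (i) follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Write $u_j=r(c)-r(y_j)$.

\emph{Step 1: a good guess.} We have $u_j/\mu\in[1,16R]$ and $(1+1/h)^{h^2}\ge2^h\ge16R$. Rounding each $u_j$ down to the grid gives an admissible guess with
\[
g_j\le u_j<(1+1/h)g_j\qquad(j\in[N]).
\]
A nondecreasing sequence of exponents is determined by the multiplicities of $1,\dots,h^2$. This guess is therefore drawn with probability at least $(n+1)^{-h^2}\ge2^{-(h+1)h^2}$. We condition on it from now on.

\emph{Step 2: the true residual has small tree norm.} The entries of $\rho=\rho(w^*)$ lie in $[0,1/h]$. They increase along each run of equal exponents, and there are at most $h^2+1$ runs. Counting also the jumps between runs and into the zero padding,
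\[
\sum_{j<n}|\rho_{j+1}-\rho_j|\le\frac{2(h^2+1)}h\le4h .
\]
Each $|H_I(\rho)|$ is at most $1/(2h)$. It is also at most half the total variation of $\rho$ within $I$. The nodes at one depth are disjoint, so their squared coefficients sum to at most $\frac1{2h}\cdot2h=1$. Hence $\|\rho\|_{\rm tree}^2\le h+1$, and (i) gives
\begin{equation}\label{eq:phiw}
\Phi(w^*)\le1+6(h+3)^2(h+1).
\end{equation}

\emph{Step 3: noise centered on $w^*$ gives a witness.} Let $A$ be the linear part of the affine map that sends $v$ to the mean and the Haar coefficients of $\rho(v)$. The sampler draws from $\mathcal N(\hat v,M^{-1})$, where $\hat v$ minimizes $\Phi$ and
\[
M=64dV+6(h+3)^2A^\top A .
\]
Let $\zeta\sim\mathcal N(0,M^{-1})$. Then $\E\|\zeta\|_V^2=\operatorname{tr}(VM^{-1})\le1/64$, so $\|\zeta\|_V\le1/4$ with probability at least $3/4$.

By \eqref{eq:haar}, $\zeta^\top(c-y_j)/g_j$ is a signed sum of $h+1$ coordinates of $A\zeta$. Since $AM^{-1}A^\top\preceq I/(6(h+3)^2)$, its variance is at most $1/(6(h+3))$. Therefore
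\[
\P\big(|\zeta^\top(c-y_j)|>g_j/2\big)\le2e^{-3(h+3)/4}\le\frac1{4n}.
\]
The event
\[
G=\big\{\|\zeta\|_V\le1/4,\ \ |\zeta^\top(c-y_j)|\le g_j/2\text{ for all }j\in[N]\big\}
\]
thus has probability at least $1/2$. It is invariant under $\zeta\mapsto-\zeta$. With probability at least $1/4$, both $G$ and $\zeta^\top(x^*-c)\ge0$ hold.

In that case $v=w^*+\zeta$ is a witness. Indeed, \eqref{eq:tri} gives $\sqrt{\ell(v)}\le\frac18+\frac14<\frac12$. Next, $v^\top(c-y_j)\ge u_j-g_j/2\ge\mu/2$. Finally,
\[
v^\top(\cO(v)-c)\ge v^\top(x^*-c)\ge\gap(c)\ge3\xi .
\]

\emph{Step 4: moving the center.} Let $W$ be the set of witnesses, and let $P_*$ and $\hat P$ be the Gaussian laws with covariance $M^{-1}$ and means $w^*$ and $\hat v$. By the Cauchy--Schwarz inequality,
\[
\frac1{16}\le P_*(W)^2\le\hat P(W)\int\Big(\frac{dP_*}{d\hat P}\Big)^2d\hat P
=\hat P(W)\exp\big(\|w^*-\hat v\|_M^2\big).
\]
Moreover, $\|w^*-\hat v\|_M^2=\Phi(w^*)-\Phi(\hat v)\le\Phi(w^*)$. Combining this with \eqref{eq:phiw} and Step 1, the probability of drawing a witness is at least
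\[
\tfrac1{16}\,2^{-(h+1)h^2}\exp\big(-1-6(h+3)^2(h+1)\big)\ge e^{-7(h+3)^3}.\qedhere
\]
\end{proof}

\end{document}
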